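# Order-Optimal Network Design Against a Mobile Adversary in Graphical Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How strong an adversary can a well-designed network withstand, and does it help to know what that adversary wants? We study a graphical coordination game with fixed payoffs, in which an operator joins $n$ agents by $m$ edges and the agents follow log-linear learning with rationality $\beta$. Before each revision, an adversary observes the state and relocates $k$ impostors, several of which may be attached to one agent. For $n/2\le m\le c_0n^2$ and $\beta m/n\ge b_0$, where $c_0,b_0$ are constants, we prove that the largest number of malicious impostors that any graph withstands in the long run is

$$\Theta\Big(\sqrt m+\frac n\beta\log\frac{\beta m}{n}\Big).$$

The second term is attained by a cascade of expanders that does not depend on $\beta$, on $k$, or on the adversary's intent. If $\beta$ is at least a large multiple of $\log n$, the threshold against an advertiser has the same order. In that case security strategies have vanishing regret for every $k$ outside a constant-factor window around the threshold.

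## I. Introduction

Distributed learning lets a large group of agents settle on an efficient convention using only local observations. The same reliance on local observations lets an adversary steer the group by impersonating neighbors. An operator who chooses the communication graph would like to know how much protection that choice can buy, and how much she must know about the adversary to choose well.

Collins and Brown [1] posed this design problem for two kinds of intent:

- a *malicious* adversary minimizes welfare, and
- an *advertiser* maximizes adoption of the inferior convention.

Their impostors never move, their agents are in the noiseless limit of log-linear learning [2], and each graph component is assumed to act unanimously. With $n=2m$, they show that a well-chosen graph withstands $\Theta(m)$ impostors. They also find that planning for the malicious type, that is, playing a *security strategy*, is nearly optimal against weak adversaries but costly against moderately strong ones.

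An adversary that can watch the system need not keep its impostors still. Mobile adversaries were studied in [3], [4], with at most one impostor per agent and with noise tending to zero. For adversaries that react to the state, those analyses concern ring graphs. The defense in [5] tunes payoffs rather than topology, and [6], [7] relate topology to learning when no adversary is present.

In this paper we optimize over all graphs, against all state-dependent policies, at finite noise, and without assuming unanimity. As in [1], impostors may share an agent. In the parameter range given in the abstract, we determine up to constant factors how many malicious impostors can be withstood. Three conclusions follow.

1. Rationality is a liability. As $\beta\to\infty$, order $\sqrt m$ mobile impostors overturn every graph.
2. Topology and noise together repair this. For $C\sqrt m\le k\le cm$, one fixed graph with $\beta=n/k$ holds the welfare loss to $O(k)$. Even immobile impostors can always inflict a loss of that order.
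3. Mobility removes most of the value of knowing intent. For $n=2m$ large and $\beta\ge C\log n$, the moderately strong adversaries of [1] lie far above our threshold, and security strategies have regret $O(1/\sqrt m)$ against them.

Several ideas come from earlier work. We compare the difficulty of leaving a convention with that of returning to it, in the spirit of Ellison [8]. That a mobile impostor profits from a lucky order of revisions is visible in [3]. Alternating between advancing and repairing setbacks resembles the epidemic curing policy of [9]. Our network combines contagion in the sense of Morris [10] with geometrically sized layers of expanders, a device from coding theory [11].

## II. Model

### A. Agents and impostors

We use the game of [1]. The agents $N=\{1,\dots,n\}$ occupy a simple undirected graph $g$ with $m$ edges, and each plays $x$ or $y$. Along each edge, both endpoints earn $1+\alpha$ if both play $x$, earn $1$ if both play $y$, and earn $0$ otherwise. Playing $y$ also costs an agent $p$. The parameters $0<p<\alpha\le1$ are fixed, and all constants, including those in $O(\cdot)$, depend only on them.

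Let $U_i(a)$ be the total payoff of agent $i$ at profile $a$. The welfare is $W(a)=\sum_iU_i(a)$. Its maximum is $\overline W=2(1+\alpha)m$, and we call $\overline W-W$ the *loss*.

An adversary of strength $k\ge1$ attaches $K_i\in\{0,1,2,\dots\}$ impostors to agent $i$, subject to $\sum_iK_i\le k$. Each impostor adds $1$ to the payoff that the agent perceives from $y$. A *policy* is a map $a\mapsto K(a)$.

### B. Learning and long-run behavior

Write $\Delta_i(a)=U_i(x,a_{-i})-U_i(y,a_{-i})$ and $\sigma(z)=1/(1+e^{-z})$. In each step, the adversary first places its impostors. A uniformly random agent $i$ then revises, choosing $x$ with probability

$$\sigma\big(\beta(\Delta_i(a)-K_i(a))\big) \tag{1}$$

and $y$ otherwise. The adversary does not know who will revise next.

Each policy gives an irreducible Markov chain. Unless stated otherwise, $\mathbb E$ refers to its stationary law. The malicious type $M(k)$ minimizes $\mathbb EW$, and the advertiser $A(k)$ maximizes the expected number of $y$-players. Ties may be broken in any way. Both types solve a finite average-reward decision problem, so randomization and memory would not help them [12, Ch. 8].

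Let $W(g,T)$ be the value of $\mathbb EW$ when type $T$ best-responds to $g$. Let $g^*(T)$ maximize it over all graphs with $n$ agents and $m$ edges, and let $W^*(T)$ be the maximum. Following [1], the regret of a security strategy is

$$R(M)=\frac{W^*(A)-W(g^*(M),A)}{W(g^*(M),A)}\le\frac{W^*(A)-W^*(M)}{W^*(M)}. \tag{2}$$

The inequality holds whenever $W^*(M)>0$, because $W(g,A)\ge W(g,M)$.

Noise rules out perfect coordination, so we define the threshold by the midpoint between the edge payoffs of the two conventions:

$$k_{\max}(T)=\min\{k\ge1:\ W^*(T(k))<(2+\alpha)m\}.$$

With $\mu=\frac12\min\{p,1-p\}$, put

$$b=\frac{\beta m}n,\qquad \Lambda_1=\frac n\beta\log b=\frac{m\log b}b,\qquad \Lambda=\sqrt m+\Lambda_1,\qquad \nu=\frac n\beta e^{-\mu\beta}.$$

The quantity $\nu$ accounts for spontaneous mistakes. It is at most $m/b$, and it is at most $1$ when $\beta\ge\mu^{-1}\log n$.

**Definition 1.** The triple $(n,m,\beta)$ is *admissible* if $n/2\le m\le c_0n^2$ and $b\ge b_0$.

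The constant $c_0$ is small and $b_0$ is large. They are chosen last, and no implied constant depends on them. Admissibility forces $n\ge1/(2c_0)$, so it makes $\Lambda/m$ and $\nu/m$ as small as we need.

We refer to four designs, in each of which unused agents are isolated. The first three are from [1].

- SPARSE consists of $m$ disjoint edges.
- LINE is a path with $m$ edges.
- COMPLETE is the smallest clique with at least $m$ edges. We remove its surplus edges along a path.
- CASCADE is a sequence of layers whose sizes grow slowly but geometrically, with consecutive layers joined by bipartite expanders of degree $O(m/n)$. It depends only on $n,m,\alpha$ and is defined in Appendix D.

## III. Our Contributions

Our main result locates the threshold.

**Theorem 1.** *For admissible $(n,m,\beta)$,*

$$k_{\max}(M)=\Theta(\Lambda)=\Theta\Big(\sqrt m+\frac n\beta\log\frac{\beta m}n\Big).$$

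*Moreover, $k_{\max}(M)\le k_{\max}(A)=O(\Lambda+\frac n\beta\log n)$. If $\beta\ge C\log n$ for a sufficiently large constant $C$, then $k_{\max}(A)=\Theta(\Lambda)$.*

The formula comes from a race between two rare events. Once $k$ exceeds a multiple of $\sqrt m$, a lucky order of revisions lets the adversary convert any graph. This has probability at least about $(k/m)^{O(n)}$, whatever $\beta$ is. The adversary then smothers each defection as it appears, and it is overwhelmed only with probability about $e^{-\Omega(\beta k)}$. The two exponents balance when $k$ has order $\Lambda_1$.

A matching graph must be hard to capture and also easy to liberate. Expansion provides the first property, but ordinarily it obstructs the second [6]. CASCADE has both.

Theorem 1 follows from the next two results, which describe welfare on each side of the threshold. All lemmas are proved in the Appendix.

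**Theorem 2.** *There is a constant $c>0$ with the following property. Let $(n,m,\beta)$ be admissible and $k\le c\Lambda$. Choose CASCADE if $\Lambda_1\ge\sqrt m$, and COMPLETE otherwise. Then every policy satisfies*

$$\mathbb EW\ge2(1+\alpha)m-O(k+\sqrt m+\nu).$$

*Consequently, $R(M)=O\big((k+\sqrt m+\nu)/m\big)$.*

*Proof.* Take $c=\frac12\min\{\alpha/8,c_3\}$, with $c_3$ from Lemma 7. If $\Lambda_1\ge\sqrt m$, then $k\le c_3\Lambda_1$ and Lemma 7 applies. Otherwise $k\le\alpha\sqrt m/8$ and Lemma 2(a) applies. The regret bound follows from (2) and $W^*(A)\le\overline W$. ∎

**Theorem 3.** *There is a constant $C$ with the following property. Let $(n,m,\beta)$ be admissible and $k\ge C\Lambda$. Then*

$$W^*(M)=2m-p\min\{k,n\}\pm O(\sqrt m+\nu), \tag{3}$$

*and COMPLETE guarantees this value against every policy. On every graph, a best-responding advertiser leaves $O(\nu)$ non-isolated agents playing $x$ in expectation.*

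*If also $\beta\max\{1,k/n\}\ge C\log n$, then (3) holds for $W^*(A)$ too, and $R(M)=O\big((\sqrt m+\nu)/m\big)$.*

*Proof.* We use the notation of Appendix A. Lemma 2(b) gives the lower bounds for both types.

For the upper bounds, fix any graph. The policy of Lemma 1(a) has $\mathbb E\operatorname{vol}(X)=O(\nu)$ and

$$\mathbb E|Y|\ge n-|I|+\min\{k,|I|\}-O(\nu)\ge\min\{k,n\}-O(\nu). \tag{4}$$

By (5), this proves (3).

A best-responding advertiser also satisfies (4). By (9), it has $\mathbb E|Y\cap I|\le\min\{k,|I|\}+O(\nu)$. Subtracting gives $\mathbb E|X_+|=O(\nu)$.

Now assume the additional condition. If $k<2n$, then $\beta\ge\frac C2\log n$, so $\nu\le1$. If $k\ge2n$, then Lemma 1(b) shows that the advertiser achieves $\mathbb E|X|\le1$. In both cases $\mathbb E|X_+|=O(1)$ and $\mathbb E|Y|\ge\min\{k,n\}-O(1)$. Since

$$m_X\le\min\{m,|X_+|^2\}\le\sqrt m\,|X_+|,$$

inequality (5) gives $W(g,A)\le2m-p\min\{k,n\}+O(\sqrt m)$. Finally, $2m-pn\ge2(1-p)m$, so $W^*(M)=\Omega(m)$ and (2) bounds the regret. ∎

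*Proof of Theorem 1.* By admissibility, the error terms in Theorems 2 and 3 are smaller than $\alpha m$. Hence $c\Lambda<k_{\max}(M)\le\lceil C\Lambda\rceil$. Since $W^*(A)\ge W^*(M)$, we have $k_{\max}(A)\ge k_{\max}(M)$. The additional condition of Theorem 3 holds if $k\ge C\frac n\beta\log n$ or if $\beta\ge C\log n$. This gives the two upper bounds on $k_{\max}(A)$. ∎

In an engineered system, the operator may also choose $\beta$. The next theorem gives an order-optimal joint choice of graph and noise, and shows that noise is indispensable.

**Theorem 4.** *There are constants $c',C'>0$ such that the following hold whenever $n/2\le m\le c_0n^2$ and $C'\sqrt m\le k\le c'm$.*

*(a) With $\beta=n/k$, CASCADE has expected loss $O(k)$ under every policy.*

*(b) For every graph and every $\beta>0$, some fixed placement of impostors causes expected loss at least $\alpha k/12$.*

*(c) If $\beta\ge C'\frac nk\log\frac mk$, then a malicious adversary causes expected loss greater than $\alpha m$ on every graph.*

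*Proof.* (a) Here $b=m/k\ge1/c'$, $\Lambda_1=k\log(m/k)$ and $\nu\le k$. For small $c'$, Lemma 7 applies.

(b) At most $12m/k\le\sqrt m$ agents have degree above $k/6$, and they span at most $m/2$ edges. The remaining agents therefore have total degree at least $m/2$. Choose among them a set of non-isolated agents with total degree between $k/6$ and $k/3$. Attach $3d_i\ge\Delta_i$ impostors to each member $i$, where $d_i$ is its degree. By (8), each member plays $y$ with probability at least $1/2$. Now apply (6).

(c) Put $t=m/k\ge e$, so that $b\ge C't\log t$. Since $(\log b)/b$ is decreasing for $b\ge e$, we get $\Lambda_1\le k(2+\log C')/C'$. For large $C'$, the triple is admissible and $k\ge C\Lambda$, so Theorem 3 applies. ∎

These results have three limits. They concern stationary behavior, and the attack behind Theorem 3 may need exponentially many steps to take hold. They do not bound the regret for $c\Lambda<k<C\Lambda$. Finally, when both $\beta$ and $\log b$ are $o(\log n)$, our bounds on $k_{\max}(A)$ may differ by a factor of up to $O(\log n)$.

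## IV. Simplified Example

We now compare the four designs in the setting $n=2m$ of [1]. Fix $\beta\ge2b_0$ and let $n\to\infty$. By Theorems 1 and 2, CASCADE withstands order $n(\log\beta)/\beta$ malicious impostors, and no graph does better by more than a constant factor.

### A. COMPLETE

Apply Lemma 1(a) to the clique component alone, which has $\Theta(\sqrt m)$ agents. Revisions by isolated agents only slow this chain down. Thus $O(\sqrt m\log m)$ impostors reduce welfare to at most $2m+o(m)$.

### B. LINE and SPARSE

Number the non-isolated agents so that every edge joins consecutive numbers. The adversary keeps a pointer $t$, resets it to $1$ every $n^3$ steps, and advances it whenever agent $t$ revises. When its budget allows, it attaches $3d_i(X)$ impostors to each $i\le t$, where $d_i(X)$ counts the $x$-playing neighbors of $i$.

Couple this process with the reference set $Z$ from the proof of Lemma 1. By (7) and Hoeffding's inequality, $\operatorname{vol}(Z)\le2\nu/(1-p)$ throughout a period, except with probability exponentially small in $n$. Suppose this holds and $k\ge6\nu/(1-p)+12$. By induction, every $x$-player numbered below $t$ lies in $Z$, and the placement costs at most $3\operatorname{vol}(Z)+12\le k$.

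The pointer passes the last agent after at most $n^2$ steps in expectation. The long-run average of $\operatorname{vol}(X)$ is therefore $O(\nu)$, and welfare is at most $2m+O(\nu)$.

Hence all three designs of [1] fall to $O(ne^{-\mu\beta}/\beta)$ malicious mobile impostors. CASCADE improves on them by a factor exponential in $\beta$.

## Appendix

### A. Notation

At a given profile, $X$ and $Y$ are the sets of $x$-players and $y$-players. We also use the following.

- $d_i$ is the degree of $i$, and $d_i(S)$ is its number of neighbors in $S$.
- $\operatorname{vol}(S)=\sum_{i\in S}d_i$.
- $I$ is the set of isolated agents, and $X_+=X\setminus I$.
- $m_X$, $m_Y$ and $m_{XY}$ count the edges inside $X$, inside $Y$, and between them.

Then $\Delta_i=(2+\alpha)d_i(X)-d_i+p$, and

$$W\le2m+2m_X-p|Y|\le2m+\operatorname{vol}(X)-p|Y|. \tag{5}$$

Define $H=\alpha m_Y+(1+\alpha)m_{XY}+p|Y|$. Switching $i$ from $x$ to $y$ adds exactly $\Delta_i$ to $H$. The loss equals $2H-p|Y|$, so

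$$\alpha\operatorname{vol}(Y)\le\overline W-W\le2H. \tag{6}$$

This also holds for each component separately. An isolated $y$-player contributes $p$ to the loss.

Since $ze^{-z/2}\le1$ for $z\ge0$,

$$n\,u\,e^{-\beta u}\le\nu\qquad\text{for all }u\ge2\mu. \tag{7}$$

Note that $2\mu\le\min\{p,1-p,1/2\}$. Note also that $n/\beta=O(\nu)$ whenever $\beta=O(1)$.

Stationarity and (1) give

$$\Pr(a_i=y)=\mathbb E\,\sigma\big(\beta(K_i-\Delta_i)\big). \tag{8}$$

Isolated agents have $\Delta_i=p$. Applying (7) with $u=p$ and $u=1-p$ therefore yields

$$\mathbb E|Y\cap I|=\mathbb E\,|\{i\in I:K_i\ge1\}|\pm O(\nu). \tag{9}$$

### B. An attack on every graph

The first lemma does not require admissibility.

**Lemma 1.** *There is a constant $C_1$ such that the following hold on any graph with $b\ge e$ and $k\ge C_1\Lambda$.*

*(a) Some policy has $\mathbb E\operatorname{vol}(X)=O(\nu)$ and $\mathbb E|Y|\ge n-|I|+\min\{k,|I|\}-O(\nu)$.*

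*(b) If also $k\ge2n$ and $\beta k\ge C_1n\log n$, some policy has $\mathbb E|X|\le1$.*

*Proof.* (a) Write $s=|X_+|$. The policy has two modes.

*Holding*, used when $3\operatorname{vol}(X)\le k$. Give each non-isolated agent $3d_i(X)$ impostors, which uses $3\operatorname{vol}(X)$ in total. Use the remainder to give one impostor each to as many isolated agents as possible. Every non-isolated agent then has

$$\Delta_i-K_i\le-d_i+p\le-(1-p)d_i. \tag{10}$$

*Advancing*, used otherwise. Let $\bar d=2m_X/s$. Select the $\min\{s,\lfloor k/(2\bar d+1)\rfloor\}$ members of $X_+$ with the smallest $d_i(X)$, and give each of them $2d_i(X)+1\ge\Delta_i$ impostors. Their average cost is at most $2\bar d+1$, so this is feasible. Since $\bar d\le s-1$ and $s\le2m$,

$$2\bar d+1\le\min\{2s,\,6m/s\}\le\sqrt{12m}\le k.$$

Thus at least $\min\{s,\,ks/(12m)\}\ge s/b$ agents are selected, because $k\ge12m/b$.

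In either mode, the next step lowers $s$ by one with probability at least $s/(2bn)$. From any profile, the chain therefore reaches $X_+=\emptyset$ within $n$ steps with probability at least

$$\prod_{s=1}^n\frac s{2bn}\ge(2eb)^{-n}\ge b^{-3n}.$$

Start the chain from its stationary law and run it for $\tau=n\lceil\beta k\,b^{3n}\rceil$ steps. It fails to visit $X_+=\emptyset$ with probability at most $e^{-\beta k}$.

Alongside it, run a reference set $Z\subseteq N\setminus I$. Initially $Z$ contains each $i$ independently with probability $\rho_i=e^{-\beta(1-p)d_i}$. When a non-isolated agent $i$ revises, draw one uniform variable $\xi\in[0,1]$. The agent chooses $x$ if $\xi$ is below the probability (1), and it belongs to the new $Z$ exactly when $\xi\le\rho_i$. The product law of $Z$ is preserved. A union bound over subsets shows that at any fixed time

$$\Pr\big(\operatorname{vol}(Z)>k/3\big)\le2^ne^{-\beta(1-p)k/3}.$$

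If $X_+\subseteq Z$ and $\operatorname{vol}(Z)\le k/3$, then the policy is holding, and (10) preserves the inclusion for one more step. The inclusion is trivial when $X_+=\emptyset$. Hence it fails at time $\tau$ with probability at most

$$e^{-\beta k}+(\tau+1)2^ne^{-\beta(1-p)k/3}\le e^{-\beta(1-p)k/4}. \tag{11}$$

The last inequality uses $\beta k\ge C_1n\log b$ with $C_1$ large. The profile at time $\tau$ is stationary, so

$$\mathbb E\operatorname{vol}(X)\le\sum_{i\notin I}d_i\rho_i+2m\,e^{-\beta(1-p)k/4}.$$

The sum is at most $\nu/(1-p)$ by (7). The second term is at most $2\nu$, because $m=(n/\beta)b$, $b\le e^{\beta(1-p)k/8}$ and $k\ge4$.

In both modes, at least $\min\{k,|I|\}-3\operatorname{vol}(X)$ isolated agents receive an impostor. Together with (9) and $|X_+|\le\operatorname{vol}(X)$, this gives the bound on $\mathbb E|Y|$.

(b) Enlarge $C_1$ so that the construction above works with $k'=\lfloor k/2\rfloor$ impostors. Run it, and attach a further $z=\lfloor k/(2n)\rfloor\ge k/(4n)$ impostors to every agent permanently. The argument for (11) applies with $\rho_ie^{-\beta z}$ in place of $\rho_i$. By (8), an isolated agent plays $x$ with probability at most $e^{-\beta(z-p)}\le e^{-\beta(1-p)z}$. Therefore

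$$\mathbb E|X|\le ne^{-\beta(1-p)z}+ne^{-\beta(1-p)k'/4}\le1.\qquad∎$$

### C. The COMPLETE graph

From here on, $(n,m,\beta)$ is admissible.

**Lemma 2.** *On COMPLETE, every policy satisfies the following.*

*(a) If $k\le\alpha\sqrt m/8$, then $\mathbb EW\ge\overline W-O(\sqrt m+\nu)$.*

*(b) For every $k$, $\mathbb EW\ge2m-p\min\{k,n\}-O(\sqrt m+\nu)$.*

*Proof.* Call the non-isolated agents the core, and let $d$ be their number. Then $\sqrt m\le d-1=O(\sqrt m)$. Considering $\beta\ge1$ and $\beta<1$ separately shows that $d/\beta=O(\sqrt m+\nu)$. Put

$$\psi_j=(1+\alpha)(d-1-j)-j+p,\qquad \Psi_j=\sum_{l<j}\psi_l\ge\frac{\alpha j(d-1)}2\quad(0\le j\le d).$$

Each core agent is adjacent to all but at most two others. So if $j$ other core agents play $y$, then $|\Delta_i-\psi_j|\le4$. If $j$ core agents play $y$ in total, the core's contribution to $H$ is consequently within $4d$ of $\Psi_j$.

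Let $\pi_j$ be the stationary probability that exactly $j$ core agents play $y$. The stationary flows from $j$ to $j+1$ and back are equal. In every such transition, the revising agent has $\psi_j-4-k\le\Delta_i-K_i\le\psi_j+4$. Since $\sigma(-z)/\sigma(z)=e^{-z}$,

$$\frac{d-j}{j+1}e^{-\beta(\psi_j+4)}\le\frac{\pi_{j+1}}{\pi_j}\le\frac{d-j}{j+1}e^{-\beta(\psi_j-4-k)}. \tag{12}$$

(a) As $m$ is large, $k+4\le\alpha(d-1)/4$. Multiplying the upper bounds in (12) gives $\pi_j\le\binom dje^{-\beta\Psi_j/2}$. Hence $\sum_j\pi_je^{\beta\Psi_j/2}\le2^d$, and Jensen's inequality gives $\sum_j\pi_j\Psi_j\le2d/\beta$. Now use (6) for the core and (9) for the isolated agents.

(b) Multiplying the lower bounds from $j$ to $d-1$ gives $\pi_j\le\binom dje^{\beta(\Psi_d-\Psi_j+4d)}$. Jensen's inequality now gives

$$\sum_j\pi_j\Psi_j\le\Psi_d+4d+d/\beta\le\alpha m+O(\sqrt m+\nu).$$

So the core loses at most $2\alpha m+O(\sqrt m+\nu)$. By (9), the isolated agents lose at most $p\min\{k,n\}+O(\nu)$. ∎

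### D. Construction of CASCADE

We use the following consequence of [13, Theorem A] and [14]. There is an absolute constant $C_*$ such that, for every even $s$ and every $0\le h\le s/2$, some simple $h$-regular graph on $s$ vertices has an adjacency matrix $B$ with

$$\big\|B-\tfrac hs\mathbf 1\mathbf 1^{\mathsf T}\big\|\le C_*\sqrt h$$

in operator norm. (Bounded values of $s$ or $h$ are absorbed into $C_*$.) Passing to $\mathbf 1\mathbf 1^{\mathsf T}-B$ gives a zero-one matrix with all row and column sums $h$, and the same bound, for $s/2<h\le s$. When $h=s$ the norm is zero.

Fix

$$\delta=\alpha/24,\qquad Q=\lceil32/\alpha\rceil,\qquad D=\lceil D_0m/n\rceil.$$

The constant $D_0\ge8$ is large enough that $m\ge n/2$ implies $D\ge2Q^2$ and $\lfloor D/(2Q)\rfloor\ge(4C_*/\delta)^2$. Note that $D\le2D_0m/n\le2D_0c_0n$.

**Layers.** Let $\ell_0<\ell_1<\cdots$ list the integers $q2^t$ with $Q\le q<2Q$ and $t\ge1$. Take disjoint sets $L_j$ of size $\ell_j$, and put $w_j=\min\{\ell_j,D\}$. If $\ell_j=qs$ with $s=2^t$, then $\ell_{j+1}=(q+1)s$. Thus

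$$1+\frac1{2Q}\le\frac{\ell_{j+1}}{\ell_j}\le1+\frac1Q,\qquad\sum_{j<J}\ell_j\le2Q\ell_J. \tag{13}$$

**Edges.** For this $j$, set $h=\min\{s,\lfloor D/q\rfloor\}$. Choose $B$ as above, so that $\|B-\frac hs\mathbf 1\mathbf 1^{\mathsf T}\|\le\delta h/4$. Join $L_j$ to $L_{j+1}$ by the bipartite graph whose matrix is a $q\times(q+1)$ array of copies of $B$.

The degrees on its two sides are $(q+1)h$ and $qh$, and $(1-1/Q)w_j\le qh\le w_j$. By (13), the number $u$ of neighbors that a member of $L_j$ has in an adjacent layer satisfies

$$(1-2/Q)\,w_j\le u\le(1+1/Q)\,w_j. \tag{14}$$

**Truncation.** List the vertices layer by layer. The *body* is the longest initial segment that spans at most $m$ edges. It consists of full layers $L_0,\dots,L_r$ and a proper, possibly empty, subset of $L_{r+1}$. Each new vertex adds at most $D$ edges, so fewer than $D$ edges are left over. Place those on disjoint pairs of further agents, and leave all other agents isolated. This graph is CASCADE.

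It fits on $n$ agents. Layers with $\ell_j\le D$ contain at most $(2Q+1)D$ agents, and every other body agent has at least $D/2$ edges to the preceding layer. The number of agents used is thus at most $(2Q+3)D+2m/D\le n/2$ for small $c_0$. In particular $\ell_{r+1}\le2\ell_r\le n$.

In the other direction, maximality gives $m<D\sum_{j\le r+1}\ell_j\le(2Q+1)D\ell_{r+1}$. So $\ell_{r+1}=\Omega(n)$, and $\ell_{r+1}\ge8D$ for small $c_0$. It follows that $r\ge2$ and

$$w_{r-1}\ell_{r-1}\ge D\ell_{r+1}/4\ge m/(12Q). \tag{15}$$

### E. Analysis of CASCADE

Fix any policy. In this section, $X$, $Y$ and $H$ refer to the body only. Put $y_j=|Y\cap L_j|$. By (14), a body agent in $L_j$ has degree between $w_j/2$ and $3w_j$. Also $\frac\alpha2\operatorname{vol}(Y)\le H\le3\operatorname{vol}(Y)$. Hence

$$\frac\alpha4\sum_jw_jy_j\le H\le9\sum_jw_jy_j,\qquad H\le6m,\qquad|\Delta_i|\le7D. \tag{16}$$

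Call a body agent $i\in L_j$ *eager* if $\Delta_i\ge\alpha w_j/2$.

**Lemma 3.** *Suppose $|j-j'|=1$, $j'\le r$ and $y_{j'}\le\delta\ell_{j'}$. Then at most $y_{j'}/8$ body agents of $L_j$ are not eager.*

*Proof.* In the bipartite graph between the full layers $L_j$ and $L_{j'}$, let $u$ and $u'$ be the respective degrees, so that $u'\le2u$. Its matrix differs from the constant matrix with the same row sums by at most $\frac\delta4\sqrt{uu'}$ in norm. Applying this to the indicator of $Y\cap L_{j'}$ gives

$$\sum_{i\in L_j}\Big(d_i(Y\cap L_{j'})-\frac{u\,y_{j'}}{\ell_{j'}}\Big)^2\le\frac{\delta^2}{16}uu'y_{j'}\le\frac{(\delta u)^2y_{j'}}8.$$

So at most $y_{j'}/8$ agents have $d_i(Y\cap L_{j'})>2\delta u$. By (14), every other body agent of $L_j$ has

$$\frac{\Delta_i}{w_j}\ge(2+\alpha)(1-2\delta)\Big(1-\frac2Q\Big)-2\Big(1+\frac1Q\Big)\ge\alpha-6\delta-\frac8Q\ge\frac\alpha2.\qquad∎$$

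Set $\epsilon=\alpha\delta/(48Q)$ and $\gamma=\alpha/\big(36(1+2Q/\delta)\big)$. At a given profile, let $F_+$ and $F_-$ be $n$ times the expected positive and negative parts of the one-step change in $H$.

**Lemma 4.** *If $H\le\epsilon m$, then $F_-\ge(\gamma H-k)/2$. At every profile,*

$$F_+\le2k+n/\beta\qquad\text{and}\qquad F_+\le2k+O(\nu)+\gamma H/4.$$

*Proof.* Suppose $H\le\epsilon m$. By (15) and (16), $y_j\le\delta\ell_j$ for $j=r-1$ and $j=r$. Let $J\le r-2$ be the largest index $j\le r$ with $y_j>\delta\ell_j$, or $J=0$ if there is none.

Apply Lemma 3 with $j'=j+1$ for $J\le j<r$, and with $j'=j-1$ for $j\in\{r,r+1\}$. Each index $j'$ is at least $J$ and is used at most twice, and $w_j\le2w_{j'}$. Therefore

$$\sum_{i\in Y\text{ eager}}\Delta_i\ge\frac\alpha2\sum_{j\ge J}w_j\Big(y_j-\frac{y_{j'}}8\Big)\ge\frac\alpha4\sum_{j\ge J}w_jy_j.$$

If $J>0$, then (13) gives $\sum_{j<J}w_jy_j\le2Qw_J\ell_J\le(2Q/\delta)w_Jy_J$. By (16), the displayed sum is thus at least $\gamma H$ in all cases.

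Agents with $K_i>\Delta_i$ contribute at most $k$ to that sum. Every other eager $y$-player switches with probability at least $1/2$ when it revises. This proves the bound on $F_-$.

A switch by $i$ that raises $H$ raises it by $|\Delta_i|$. Agents with $K_i>|\Delta_i|/2$ contribute at most $2k$ to $F_+$. Each other agent contributes at most $|\Delta_i|e^{-\beta|\Delta_i|/2}\le1/\beta$. This is the first bound on $F_+$.

Agents with no $y$-playing neighbor have $\Delta_i\ge1$, so by (7) their terms $|\Delta_i|e^{-\beta|\Delta_i|/2}$ sum to at most $2\nu$. There are at most $\operatorname{vol}(Y)\le2H/\alpha$ other agents. Hence $F_+\le2k+2\nu+2H/(\alpha\beta)$. This gives the second bound when $\beta\ge8/(\alpha\gamma)$. For smaller $\beta$ we have $n/\beta=O(\nu)$, and it follows from the first. ∎

The next two lemmas show that CASCADE is hard to capture and easy to liberate.

**Lemma 5.** *There is a constant $c_2>0$ with the following property. If $k\le\Lambda_1$ and initially $H\le\epsilon m/2$, then $H$ exceeds $\epsilon m$ within $\tau$ steps with probability at most $\tau b^{-c_2n}$.*

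*Proof.* Let $\theta=(\log b)/(14D)$, so that $e^{7D\theta}=\sqrt b$. For $0\le u\le7D$, convexity gives

$$e^{\theta u}-1\le\frac u{7D}(\sqrt b-1),\qquad e^{-\theta u}-1\le-\frac u{7D}\cdot\frac{\sqrt b-1}{\sqrt b}.$$

Writing $H'$ for the value of $H$ after one step from profile $a$, we obtain

$$n\,\mathbb E\big[e^{\theta(H'-H)}-1\mid a\big]\le\frac{\sqrt b-1}{7D}\Big(F_+-\frac{F_-}{\sqrt b}\Big).$$

In the strip $\epsilon m/2<H\le\epsilon m$, Lemma 4 gives $F_+\le3m(\log b)/b$ and, for large $b_0$, $F_-\ge\gamma\epsilon m/8$. The right side is then negative for large $b_0$. So $e^{\theta H}$ is a supermartingale while the chain stays in the strip.

An entrance to the strip from below lands at $H\le\epsilon m/2+7D\le3\epsilon m/4$, since $D/m\le2D_0/n$ is small. By optional stopping, the chain then leaves through the top with probability at most

$$e^{-\theta\epsilon m/4}\le b^{-\epsilon n/(112D_0)}.$$

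A union bound over the $\tau$ possible entrance times finishes the proof. ∎

**Lemma 6.** *There is a constant $C_2$ with the following property. If $k\le\Lambda_1$, then from any profile the chain reaches $H\le\epsilon m/2$ within $n$ steps with probability at least $e^{-C_2(n+\beta k)}$.*

*Proof.* Put $\eta=\epsilon/720\le\delta$. Let $j_0$ be the least index with $w_{j_0}\ell_{j_0}\ge8k/(\alpha\eta)$. Consecutive values of $w_j\ell_j$ differ by a factor of at most $4$, and $w_0\ell_0=4Q^2$. Hence $w_{j_0}\ell_{j_0}=O(k)$.

Counting degrees in the full layers gives $\sum_{j\le r}w_j\ell_j\le4m$, and so $\sum_{j\le r+1}w_j\ell_j\le20m$. If $y_j\le\eta\ell_j$ for all $j\ge j_0$, then (13) and (16) give

$$H\le18Q\,w_{j_0}\ell_{j_0}+180\eta m\le O(k)+\epsilon m/4\le\epsilon m/2,$$

because $k\le m(\log b)/b$ and $b_0$ is large.

Thus, while $H>\epsilon m/2$, there is a least index $j\ge j_0$ with $y_j>\eta\ell_j$. Call the next step *good* if it switches a member of $Y\cap L_j$ to $x$. Wherever the impostors are, at most $2k/(\alpha w_j)\le\eta\ell_j/4$ agents have $K_i>\alpha w_j/2$. There are two cases.

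- If $j>j_0$, then $y_{j-1}\le\eta\ell_{j-1}$. By Lemma 3, at most $\eta\ell_j/8$ body agents of $L_j$ are not eager. So at least $\eta\ell_j/2$ members of $Y\cap L_j$ have $\Delta_i\ge K_i$. The step is good with probability at least $\eta\ell_j/(4n)$.
- If $j=j_0$, then at least $\eta\ell_j/2$ members of $Y\cap L_j$ have $\Delta_i-K_i\ge-4w_j$. The step is good with probability at least $e^{-4\beta w_j}\,\eta\ell_j/(4n)$.

An unbroken run of good steps reaches $H\le\epsilon m/2$ within $n$ steps. It visits the layers in an order determined by the initial profile, and it spends at most $\ell_j$ steps in layer $j$. Such a run therefore occurs with probability at least

$$e^{-4\beta w_{j_0}\ell_{j_0}}\prod_{j\le r+1}\Big(\frac{\eta\ell_j}{4n}\Big)^{\ell_j}.$$

The first factor is $e^{-O(\beta k)}$. For the product, use $\log z\le\sqrt z$, the geometric growth in (13), and $\ell_{r+1}\le n$:

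$$\sum_{j\le r+1}\ell_j\log\frac{4n}{\eta\ell_j}\le\sum_{j\le r+1}\sqrt{4n\ell_j/\eta}=O(n).\qquad∎$$

**Lemma 7.** *There is a constant $c_3>0$ such that, if $k\le c_3\Lambda_1$, then every policy on CASCADE has expected loss $O(k+\sqrt m+\nu)$.*

*Proof.* Take $c_3=\min\{1,c_2/(8C_2)\}$, and require $\log b_0\ge8C_2/c_2$. The probability in Lemma 6 is then at least $b^{-c_2n/4}$.

Run the stationary chain for $\tau=n\lceil n\,b^{c_2n/4}\rceil$ steps. By Lemma 6, it visits $\{H\le\epsilon m/2\}$ except with probability at most $e^{-n}$. Apply Lemma 5 from the first such visit. The profile at time $\tau$ is stationary, so

$$\Pr(H>\epsilon m)\le e^{-n}+\tau b^{-c_2n}=O(n^{-2}).$$

Since $H\le6m\le6n^2$, this event contributes $O(1)$ to $\mathbb EH$.

In stationarity the expected change in $H$ is zero, so $\mathbb EF_-=\mathbb EF_+$. Lemma 4 now gives

$$\frac\gamma2\,\mathbb EH-\frac k2-O(1)\le\mathbb EF_-=\mathbb EF_+\le2k+O(\nu)+\frac\gamma4\,\mathbb EH.$$

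Hence $\mathbb EH=O(k+\nu)$, and by (6) the body loses $O(k+\nu)$. The leftover pairs lose $O(D)=O(\sqrt m)$. By (9), the isolated agents lose at most $pk+O(\nu)$. ∎
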